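# Conjugate Gradient Methods without Line Search: Global Convergence beyond Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Zhang replaced the line search of the conjugate gradient method by a steplength formula. Their convergence theorems for the Fletcher–Reeves, Dai–Yuan and Hestenes–Stiefel methods assume strong convexity. We study the same steplength for objective functions with a Lipschitz gradient and a bounded level set, restarting whenever a denominator vanishes. (1) The first two methods converge without convexity. So does an explicit part of the three-parameter family of Dai and Yuan, when uphill directions are reversed. (2) With the same convention, every member of the family other than the Hestenes–Stiefel method converges on convex functions. (3) For the Hestenes–Stiefel method we determine exactly which moduli of uniform convexity guarantee convergence. In particular, uniform convexity of order $p\ge2$ suffices if and only if $p<4$. On a strictly convex polynomial in two variables, this method converges to nonstationary points from an open set of starting points, for every sufficiently small steplength parameter.

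**Keywords:** conjugate gradient methods, global convergence, steplength formula, uniform convexity

**AMS subject classification:** 90C25, 90C30

## 1. Introduction

Conjugate gradient methods minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ while storing only a few vectors. Writing $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, we consider the iteration

$$d_1=-g_1,\qquad d_{k+1}=\pm(-g_{k+1}+\beta_{k+1}d_k),\tag{1}$$

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k.\tag{2}$$

The minus sign in (1) is used only when the vector in parentheses points uphill, so that $g_k^{\mathrm T}d_k\le0$ for all $k$. We borrow this convention from Labat and Idier [9]. The classical choices of $\beta_{k+1}$ belong to the three-parameter family of Dai and Yuan [7],

$$\beta_{k+1}=\frac{(1-\lambda)\|g_{k+1}\|^2+\lambda g_{k+1}^{\mathrm T}y_k}{\kappa\|g_k\|^2+\theta\, d_k^{\mathrm T}y_k-\omega\, g_k^{\mathrm T}d_k},\tag{3}$$

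where $\lambda\in[0,1]$, $\theta\ge 0$, $\omega\ge0$ and $\kappa:=1-\theta-\omega\ge0$. The parameter set is a prism with the following six vertices.

| $(\theta,\omega)$ | $\lambda=0$ | $\lambda=1$ |
|---|---|---|
| $(0,0)$ | Fletcher–Reeves (FR) | Polak–Ribière (PR) |
| $(1,0)$ | Dai–Yuan (DY) | Hestenes–Stiefel (HS) |
| $(0,1)$ | Conjugate Descent (CD) | Liu–Storey (LS) |

Usually $\alpha_k$ comes from a line search. Sun and Zhang [11] proposed the formula

$$\alpha_k=-\frac{\delta\, g_k^{\mathrm T}d_k}{d_k^{\mathrm T}Q_kd_k},\tag{4}$$

where $\delta>0$ and the $Q_k$ are symmetric matrices with eigenvalues in a fixed interval $[\nu_{\min},\nu_{\max}]\subset(0,\infty)$. Let $\mu$ be a Lipschitz constant of $\nabla f$ and put

$$\tau=\delta\mu/\nu_{\min}.$$

For $\tau<1$ and a bounded level set, theorems 9 and 10 of [11] give $\liminf\|g_k\|=0$ for the PR and CD methods. For the FR, DY and HS methods they require strong convexity as well, and the authors suggest that smoothness and a bounded level set may be insufficient for these three.

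Chen and Sun [3] extended the analysis to a two-parameter family. Labat and Idier [9] interpreted (4) as a step of the Weiszfeld algorithm and enlarged the range of admissible steplengths. Chen, Tang, Zhao and Yang [2] carried (4) over to multiobjective problems; their theorems for the damped DY and truncated HS methods again assume strong convexity. We know of no earlier result for the HS method with (4) that weakens this hypothesis or shows that something like it is needed. Powell's examples of nonconvergence [10] concern exact line searches on nonconvex functions.

In this paper we determine what can replace strong convexity. We assume a Lipschitz gradient and a bounded level set, and we restart if the denominator in (3) vanishes. For $\tau\le1$, and for $\tau<2$ if $\omega=0$, we prove the following.

1. No convexity is needed if $\lambda+2\theta<2$ or $\lambda=0$ (theorem 4). This covers five of the six vertices, including FR and DY.
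2. If $f$ is convex, every member of (3) other than HS converges (theorem 4).
3. The HS method converges for all uniformly convex $f$ with a given modulus $w$, in the sense of (5) below, if and only if $w(r)/r^2\to\infty$ as $r\downarrow0$ (theorems 5 and 7). Strong convexity is the case of constant $w$.
4. For all small $\delta$, the HS method fails on the strictly convex polynomial $u^6/30+v^4/12-v$ from an open set of starting points (theorem 8).

For the six classical methods the sign convention in (1) can be dropped (corollary 6). Hence these results contain both theorems of [11].

## 2. The proof of convergence

We use three assumptions of increasing strength. The first is the basic assumption of [11].

**Assumption 1.** The level set $L=\{x\mid f(x)\le f(x_1)\}$ is bounded, and $\nabla f$ is Lipschitz continuous with constant $\mu$ on an open set $N\supset L$.

**Assumption 2.** Assumption 1 holds, $N$ is convex, and $f$ is convex on $N$.

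By a *modulus* we mean a bounded nondecreasing function $w:(0,\infty)\to(0,\infty)$.

**Assumption 3.** Assumption 2 holds, and for a modulus $w$ and all distinct $x,x'\in N$,

$$[\nabla f(x)-\nabla f(x')]^{\mathrm T}(x-x')\ge w(\|x-x'\|)\,\|x-x'\|^2.\tag{5}$$

Uniform convexity of order $p\ge2$ corresponds to $w(r)=c\min\{r,1\}^{p-2}$ with $c>0$.

We set $\beta_{k+1}=0$ if the denominator in (3) is zero, and $\alpha_k=0$ if $d_k=0$. The method stops if $g_k=0$, so we consider only runs in which every $g_k$ is nonzero. Put

$$G_k=\|g_k\|^2,\qquad P_k=-g_k^{\mathrm T}d_k,\qquad h_k=|P_k|/\|d_k\|,$$

with $h_k=0$ if $d_k=0$. The first two lemmas hold for arbitrary numbers $\beta_k$ and arbitrary signs in (1). Lemma 1 is a variant of lemmas 1 and 4 of [11].

**Lemma 1.** Suppose that assumption 1 holds and $\tau<2$. Then $f(x_k)$ is nonincreasing, $\sum h_k^2<\infty$, $s_k\to0$ and $y_k\to0$. Moreover, there are numbers $z_k$ with $|z_k|\le\tau$ such that

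$$d_k^{\mathrm T}y_k=z_kP_k,\qquad G_{k+1}+\beta_{k+1}(1-z_k)P_k=\pm P_{k+1}.\tag{6}$$

Under assumption 2 we have $z_k\ge0$.

*Proof.* If $P_k=0$, then $s_k=y_k=0$ and we take $z_k=0$. Otherwise let

$$t_k=\frac{\delta\|d_k\|^2}{d_k^{\mathrm T}Q_kd_k}\in\Big[\frac{\delta}{\nu_{\max}},\frac{\tau}{\mu}\Big].$$

Then $\|s_k\|=t_kh_k$ and $g_k^{\mathrm T}s_k=-t_kh_k^2$. If $x_k\in L$, $\xi\in[0,1]$ and the segment $[x_k,x_k+\xi s_k]$ lies in $N$, the Lipschitz condition gives

$$f(x_k+\xi s_k)\le f(x_k)-\xi(1-\tau/2)t_kh_k^2.$$

A first point of $[x_k,x_{k+1}]$ outside $N$ would therefore lie in the closed set $L\subset N$, which is impossible. So the inequality holds for $\xi=1$. Since $f$ is bounded on $L$, summation gives $\sum h_k^2<\infty$, and hence $s_k\to0$ and $y_k\to0$.

For $P_k\ne0$ the first equation in (6) holds with

$$z_k=t_k\,\frac{s_k^{\mathrm T}y_k}{\|s_k\|^2},\tag{7}$$

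which has the stated properties. Consequently $g_{k+1}^{\mathrm T}d_k=-(1-z_k)P_k$. The second equation in (6) follows by multiplying (1) by $g_{k+1}^{\mathrm T}$. □

**Lemma 2.** Suppose that assumption 1 holds, $\tau<2$, and $\|g_k\|\ge\gamma>0$ for all $k$. Then $\beta_k\neq0$ for all large $k$. Moreover, let $\Phi_k=c_1G_k+c_2|P_k|$ with constants $c_1,c_2\ge0$, and suppose that $\Phi_k>0$ for all large $k$. Then the inequality

$$|\beta_{k+1}|\Phi_k\le\Phi_{k+1}\tag{8}$$

fails for infinitely many $k$.

*Proof.* By (6) and (1),

$$G_k\le h_k\|d_k\|+3h_{k-1}\|\beta_kd_{k-1}\|\le h_k\|d_k\|+3h_{k-1}(\|d_k\|+\|g_k\|).$$

For large $k$ we have $3h_{k-1}\le\gamma/2$, and so $G_k\le(2h_k+6h_{k-1})\|d_k\|$. Thus $d_k\ne0$ for large $k$, and

$$\Phi_k/\|d_k\|\to0.\tag{9}$$

The components of $d_{k+1}$ and $\beta_{k+1}d_k$ orthogonal to $g_{k+1}$ agree up to sign. Therefore

$$\|d_{k+1}\|^2\big(1-h_{k+1}^2/\gamma^2\big)\le\|d_{k+1}\|^2\big(1-h_{k+1}^2/G_{k+1}\big)\le\beta_{k+1}^2\|d_k\|^2.$$

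This shows that $\beta_{k+1}\ne0$ for large $k$. If (8) held for all large $k$, it would also give

$$\frac{\Phi_{k+1}^2}{\|d_{k+1}\|^2}\ge\Big(1-\frac{h_{k+1}^2}{\gamma^2}\Big)\frac{\Phi_k^2}{\|d_k\|^2}$$

for all large $k$. Since $\sum h_k^2<\infty$, a tail of the product of the factors in parentheses is positive. This contradicts (9). □

*Remark.* The estimate leading to (9) comes from [5] and [11, lemma 5]. The device of writing $\beta_{k+1}$ as a quotient $\Phi_{k+1}/\Phi_k$ is due to Dai and Yuan [8]. For the FR and DY methods alone, the argument is close to known ones [4,6]. The next lemma produces an inequality of this kind for the rest of the family.

From now on the sign convention in (1) is in force, so $P_k\ge0$. By (6) we have $|P_{k+1}-G_{k+1}|\le3|\beta_{k+1}|P_k$. Hence

$$|\beta_{k+1}|P_k\le\tfrac14G_{k+1}\quad\text{implies}\quad|\beta_{k+1}|P_k\le P_{k+1}\le2G_{k+1}.\tag{10}$$

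Let $e_k=1-\lambda+\lambda g_{k+1}^{\mathrm T}y_k/G_{k+1}$. When its denominator is nonzero, (3) reads

$$\beta_{k+1}\big[\kappa G_k+(\theta z_k+\omega)P_k\big]=e_kG_{k+1}.\tag{11}$$

**Lemma 3.** Suppose that (6) and (11) hold. If $c\ge0$ and $(\theta-c)z_k+\omega\ge0$, then

$$|\beta_{k+1}|(\kappa G_k+cP_k)\le|e_k-c|\,G_{k+1}+cP_{k+1}.\tag{12}$$

*Proof.* Adding $c$ times the second equation of (6) to (11), we get

$$\beta_{k+1}\Big[\kappa G_k+cP_k+\big((\theta-c)z_k+\omega\big)P_k\Big]=(e_k-c)G_{k+1}\pm cP_{k+1}.$$

All three terms in the square brackets are nonnegative. Taking absolute values gives (12). □

**Theorem 4.** Consider the method (1)–(4) with fixed $(\lambda,\theta,\omega)$. Let $\tau\le1$, or let $\omega=0$ and $\tau<2$.

(a) If assumption 1 holds, and either $\lambda+2\theta<2$ or $\lambda=0$, then $\liminf_{k\to\infty}\|g_k\|=0$.

(b) If assumption 2 holds and $(\lambda,\theta,\omega)\ne(1,1,0)$, then $g_k\to0$ and $f(x_k)\to\min f$.

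*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. By lemma 2, the denominator in (3) is nonzero for large $k$, so (11) holds. By lemma 1, $e_k\to1-\lambda$. If $\lambda=0$, then $e_k=1$ for all $k$. Define

$$I=[\max\{\theta-\omega,0\},\ \theta+\omega]\ \text{ for (a)},\qquad I=[0,\ \theta+\omega]\ \text{ for (b)}.$$

We have $\omega|z_k|\le\omega\tau\le\omega$, and in (b) also $z_k\ge0$. Hence lemma 3 applies to every $c\in I$. We distinguish three cases.

*Case 1: $\kappa>0$.* Let $c$ be the point of $I$ nearest to $1-\lambda$. We claim that $|e_k-c|\le\kappa$ for large $k$. If $\lambda=0$, then $c=1-\kappa$ and the claim is clear. If $\lambda>0$, it suffices to show that $|1-\lambda-c|<\kappa$.

- If $1-\lambda\in I$, this distance is zero.
- If $1-\lambda$ lies to the right of $I$, the distance is $\kappa-\lambda<\kappa$.
- If $1-\lambda$ lies to the left of $I$, we are in (a), and the distance is $\theta-\omega-1+\lambda=\kappa-(2-\lambda-2\theta)<\kappa$.

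Thus (12) gives (8) for all large $k$ with $\Phi_k=\kappa G_k+cP_k>0$. This contradicts lemma 2.

In the other two cases $\kappa=0$. The denominator in (3) is then a multiple of $P_k$, so $P_k>0$ for large $k$. We obtain a contradiction by proving (8) for all large $k$ with $\Phi_k=P_k$.

*Case 2: $\kappa=0$ and $\lambda<1$.* Now $I=[\max\{2\theta-1,0\},1]$ in (a), and $I=[0,1]$ in (b). Either $\lambda=0$ and $e_k=1$, or $1-\lambda$ is an interior point of $I$. So $e_k\in I$ for large $k$, and (12) with $c=e_k>0$ gives $|\beta_{k+1}|P_k\le P_{k+1}$.

*Case 3: $\kappa=0$ and $\lambda=1$.* Here $\omega>0$, so $\tau\le1$. We have $\theta z_k+\omega\ge1-2\theta>0$ in (a), and $\theta z_k+\omega\ge\omega>0$ in (b). Since $e_k\to0$, (11) shows that $|\beta_{k+1}|P_k/G_{k+1}\to0$. Now (10) gives $|\beta_{k+1}|P_k\le P_{k+1}$ for large $k$.

We have proved that $\liminf\|g_k\|=0$ in both (a) and (b). As $L$ is compact, $\{x_k\}$ has a stationary cluster point. In (b) this point minimizes $f$ on $N$, and hence on $\mathbb R^n$. By monotonicity $f(x_k)\to\min f$. So every cluster point is a minimizer, and $g_k\to0$. □

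It remains to treat the HS method. The argument covers the whole face $\lambda=1$, even with parameters that change from step to step.

**Theorem 5.** Suppose that $\tau<2$ and that assumption 3 holds with

$$\lim_{r\downarrow0}w(r)/r^2=\infty.\tag{13}$$

Then the iterates of the HS method converge to the unique minimizer of $f$. The same is true of (1)–(4) with $\lambda=1$ and any sequence of admissible parameters $(\theta_k,\omega_k)$.

*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. For large $k$, lemma 2 gives $\beta_{k+1}\ne0$. Since $\lambda=1$, this forces $y_k\ne0$. Hence $s_k\ne0$ and $P_k>0$, and $z_k>0$ by (5) and (7).

We first verify the standard inequality

$$\|y_k\|^2\le\mu\, s_k^{\mathrm T}y_k\tag{14}$$

for large $k$. The convex function $F(x)=f(x)-g_k^{\mathrm T}x$ attains its minimum over $N$ at $x_k$, and $\nabla F(x_{k+1})=y_k$. Since $L$ is compact and $y_k\to0$, the point $x_{k+1}-y_k/\mu$ lies in $N$ for large $k$. Therefore

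$$F(x_k)\le F(x_{k+1}-y_k/\mu)\le F(x_{k+1})-\|y_k\|^2/(2\mu).$$

Exchanging the roles of $x_k$ and $x_{k+1}$ and adding the two inequalities gives (14).

The denominator in (3) is a convex combination of $G_k$, $z_kP_k$ and $P_k$. As $0<z_k<2$, it is at least $\frac12z_k\min\{G_k,P_k\}$. Using (7), (14) and (5), we obtain

$$\frac{|\beta_{k+1}|\min\{G_k,P_k\}}{G_{k+1}}\le\frac{2\|y_k\|}{\gamma z_k}\le\frac{2\sqrt\mu\,\|s_k\|^2}{\gamma t_k\sqrt{s_k^{\mathrm T}y_k}}\le\frac{2\sqrt\mu\,\nu_{\max}}{\gamma\delta}\,\frac{\|s_k\|}{\sqrt{w(\|s_k\|)}}.$$

The right side tends to zero by (13). So there is $k_0$ such that

$$|\beta_{k+1}|\min\{G_k,P_k\}\le G_{k+1}/8\qquad(k\ge k_0).$$

If $P_k>2G_k$ for all $k\ge k_0$, then (8) holds for these $k$ with $\Phi_k=G_k$. Otherwise $P_k\le2G_k$ for some $k\ge k_0$. Then $|\beta_{k+1}|P_k\le G_{k+1}/4$, and (10) gives $|\beta_{k+1}|P_k\le P_{k+1}\le2G_{k+1}$. By induction, (8) holds from this index on with $\Phi_k=P_k$. Both alternatives contradict lemma 2.

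Hence $\liminf\|g_k\|=0$. As in theorem 4, every cluster point is a minimizer, and by (5) there is only one minimizer. □

**Corollary 6.** Let the plus sign always be taken in (1), as in [11]. Under assumption 1, $\liminf\|g_k\|=0$ holds for the FR, DY and PR methods if $\tau<2$, and for the CD and LS methods if $\tau\le1$. Under assumption 3 with (13), the HS iterates converge to the minimizer if $\tau<2$.

*Proof.* For DY, HS, CD and LS, the vectors $\alpha_kd_k$ and $\beta_{k+1}d_k$ are unchanged when $d_k$ is replaced by $-d_k$. So the iterates do not depend on the signs, and theorems 4 and 5 apply.

For FR and PR we have $|\beta_{k+1}|G_k=|e_k|G_{k+1}$. If $\inf\|g_k\|>0$, then $e_k=1$ for FR and $e_k\to0$ for PR. Thus (8) holds for all large $k$ with $\Phi_k=G_k$. This contradicts lemma 2, which allows arbitrary signs. □

## 3. The proof of nonconvergence

In this section we consider the HS method in $\mathbb R^2$, with $Q_k$ the identity matrix, and write $x=(u,v)$. We use two immediate consequences of (1)–(4). First, $s_k$ is $-\delta$ times the orthogonal projection of $g_k$ onto the line spanned by $d_k$. Second, $d_{k+1}^{\mathrm T}y_k=0$ whenever $d_k^{\mathrm T}y_k\ne0$. Constants implied by $O(\cdot)$ are absolute.

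We also need the following extension theorem of Azagra, Le Gruyer and Mudarra [1, theorem 2.4]. Let $x_i$ be distinct points of $\mathbb R^n$, possibly infinitely many, and let $\psi_i\in\mathbb R$, $p_i\in\mathbb R^n$ and $M>0$ satisfy

$$\psi_i-\psi_j-p_j^{\mathrm T}(x_i-x_j)\ge\frac{\|p_i-p_j\|^2}{2M}\qquad\text{for all }i,j.\tag{15}$$

Then there is a convex function $\Psi$ on $\mathbb R^n$ with an $M$-Lipschitz gradient such that $\Psi(x_i)=\psi_i$ and $\nabla\Psi(x_i)=p_i$ for all $i$.

**Theorem 7.** Let $w$ be a modulus that violates (13), and let $\tau>0$. Then there are $f$, $\mu$ and $x_1$ satisfying assumption 3 with this $w$ and $N=\mathbb R^2$, such that the HS method with $\delta=\tau/\mu$ converges to a nonstationary point. No direction and no denominator vanishes during the run.

*Proof.* Multiplying $f$ and $\mu$ by a positive constant, and dividing $\delta$ by it, changes neither $\tau$ nor the iterates. So we may assume that $w\le1$. It then suffices to treat $\delta=1$ and to construct $f$ with a $\tau$-Lipschitz gradient that satisfies (5) with a positive multiple of $w$.

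*The trajectory.* Since (13) fails, there is $C\ge1$ such that $w(16r)\le Cr^2$ for arbitrarily small $r$. Let $\varepsilon>0$ be small. Choose $r_1=1$ and $0<r_{k+1}\le\varepsilon r_k$ so that $w(16r_k)\le Cr_k^2$ for all $k$. Define $g_k=(a_k,b_k)$ by

$$b_k=1+\varepsilon r_k^2,\qquad a_k=-\sum_{j\ge k}r_{j+1}(b_j-b_{j+1})=O(\varepsilon^2r_k^3).$$

Then

$$y_k=g_{k+1}-g_k=(b_k-b_{k+1})(r_{k+1},-1).\tag{16}$$

Let $s_1=-g_1$, and for $k\ge2$ let

$$s_k=-\frac{a_k+r_kb_k}{1+r_k^2}\,(1,r_k)=-r_k(1+O(\varepsilon))\,(1,r_k).$$

Put $x_k=(u_k,v_k)=-\sum_{j\ge k}s_j$. For all $k\ge1$ we have

$$|u_k|\le2r_k,\qquad v_k=r_k^2(1+O(\varepsilon)).\tag{17}$$

In particular the points $x_k$ are distinct, $x_k\to0$ and $g_k\to(0,1)$.

*The function.* Let $W'(u)=\int_0^uw(8|\xi|)\,d\xi$ and

$$B(u,v)=\frac{\varepsilon^2}{C}\Big(W(u)+\frac{v^2}{2}\Big).$$

Then $B$ is convex and $\nabla B$ is $\varepsilon^2$-Lipschitz. Consider two points $(u,v)$ and $(u',v')$ at distance $r>0$. If $|v-v'|\ge r/2$, then $(v-v')^2\ge w(r)r^2/4$. Otherwise $|u-u'|\ge r/2$, and at least half of the interval between $u$ and $u'$ lies in $\{|\xi|\ge r/8\}$. In that case $[W'(u)-W'(u')](u-u')\ge w(r)r^2/8$. Hence $B$ satisfies (5) with the modulus $\varepsilon^2w/(8C)$.

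By (17), $|W'(u_k)|\le2r_kw(16r_k)\le2Cr_k^3$. Therefore

$$p_k:=g_k-(0,1)-\nabla B(x_k)=\big(O(\varepsilon^2r_k^3),\ \varepsilon r_k^2(1+O(\varepsilon))\big).$$

Let $\psi_k=\varepsilon r_k^4/2$. For $i\ne j$ and $r=\max\{r_i,r_j\}$ we find

$$\psi_i-\psi_j-p_j^{\mathrm T}(x_i-x_j)=\frac\varepsilon2(r_i^2-r_j^2)^2+O(\varepsilon^2r^4)=\frac{\varepsilon r^4}{2}+O(\varepsilon^2r^4),$$

$$\frac{\|p_i-p_j\|^2}{4\varepsilon}=\frac{\varepsilon r^4}{4}+O(\varepsilon^2r^4).$$

Thus (15) holds with $M=2\varepsilon$ when $\varepsilon$ is small. Let $\Psi$ be the resulting extension, and set

$$f(u,v)=v+B(u,v)+\Psi(u,v).$$

Then $\nabla f(x_k)=g_k$, and $\nabla f$ has Lipschitz constant $2\varepsilon+\varepsilon^2\le\tau$ for small $\varepsilon$. The function $f$ inherits (5) from $B$. Since the modulus is bounded away from zero on $[1,\infty)$, the level sets of $f$ are bounded.

*The method follows the trajectory.* The first step from $x_1$ is $-g_1=s_1$. Suppose that the first $k$ steps are $s_1,\dots,s_k$. Then $d_k$ is a nonzero multiple of $s_k$, and $d_k^{\mathrm T}y_k\ne0$ by (5). By (16), $d_{k+1}$ is a multiple of $(1,r_{k+1})$.

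If $d_{k+1}$ were zero, $g_{k+1}$ would be parallel to $s_k$. For $k\ge2$ this means $b_{k+1}=r_ka_{k+1}$, which is false. For $k=1$ it makes $g_2$ parallel to $g_1$, and hence to $y_1$. Then $a_2+r_2b_2=0$, which is also false. So $d_{k+1}\ne0$ and the next step is $s_{k+1}$. The iterates therefore converge to the origin, where the gradient is $(0,1)$. □

The function in theorem 7 is built around a single trajectory. The next result shows that failure also occurs for a fixed polynomial, and that it survives perturbations of $x_1$ and $\delta$.

**Theorem 8.** Let

$$f(u,v)=\frac{u^6}{30}+\frac{v^4}{12}-v.$$

There are $\delta_0>0$ and a nonempty bounded open set $U$ such that, for all $x_1\in U$ and $\delta\in(0,\delta_0]$, the HS iterates converge to a point where $\|\nabla f\|\ge1/2$. No direction and no denominator vanishes during the run.

This $f$ is strictly convex and has bounded level sets. Since $U$ is bounded, one constant $\mu$ serves for all $x_1\in U$, and $\tau<1$ once $\delta$ is small.

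*Proof.* Write $g_k=(a_k,-b_k)$, where now $a_k=u_k^5/5$ and $b_k=1-v_k^3/3$. Let $\sigma>0$ be a sufficiently small absolute constant. Put $\delta_0=\sigma^{14}$ and

$$U=\Big\{(u,v)\ \Big|\ \sigma<u<2\sigma,\ \ 0<v<1,\ \ 4<\frac{5v(1-v^3/3)}{u^7}<5\Big\}.$$

This set is open and nonempty, and $\frac45\sigma^7<v_1<192\sigma^7$ for $x_1\in U$.

We prove by induction that $d_k$ is a nonzero multiple of a vector $(1,m_k)$ and that

$$(-1)^km_k>0,\qquad0<u_k\le3\sigma,\qquad v_1\le v_k\le\sigma,\qquad3\le Z_k\le6,\tag{18}$$

where

$$Z_k=\frac{|m_k|v_k}{u_k^2}\ \text{ for odd }k,\qquad Z_k=\frac{u_k^2}{|m_k|v_k}\ \text{ for even }k.$$

For $k=1$ we have $m_1=-b_1/a_1$ and $4<Z_1<5$, so the claim holds. Assume it for all $k\le K$. None of the implied constants below depends on $K$.

*Step 1: single steps.* Let $k\le K$ and $s_k=(\Delta u_k,\Delta v_k)$. By (18),

$$\frac{u_k^2}{6v_k}\le|m_k|\le\frac{6u_k^2}{v_k}.\tag{19}$$

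Formula (4) gives

$$\Delta u_k=\frac{\delta q_km_k}{1+m_k^2},\qquad\Delta v_k=m_k\Delta u_k,\qquad q_k=b_k-\frac{a_k}{m_k}=1+O(\sigma^3).\tag{20}$$

So $v$ increases at every step, while $u$ decreases at odd steps and increases at even steps. Put $\eta_k=|\Delta u_k|/u_k$ and $\zeta_k=\Delta v_k/v_k$. By (19) and (20),

$$\frac{|\Delta u_k|}{u_k^2}\le\frac{12\delta}{v_1}=O(\sigma^7),\qquad\zeta_k\le\frac{2\delta}{v_1}=O(\sigma^7).\tag{21}$$

In particular $\eta_k=O(\sigma^8)$ and $u_{K+1}>0$.

*Step 2: the total movement.* Call $k\le K$ *early* if $v_k<108\sigma^2$, and *late* otherwise. The early indices come first, and the sum of $\Delta v_k$ over them is $O(\sigma^2)$. For early $k$, (19) gives

$$u_k^2|\Delta u_k|\le6v_k\Delta v_k=O(\sigma^2)\Delta v_k.$$

So the total variation of $u^3$ over the early steps is $O(\sigma^4)$. As $u_1>\sigma$, the total variation of $u$ over these steps is $O(\sigma^2)$.

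For late $k$ we have $|m_k|\le1/2$. If $k<K$ is late and odd, then

$$m_{k+1}\le\frac{u_{k+1}^2}{3v_{k+1}}\le\frac{u_k^2}{3v_k}\le\frac{|m_k|}{9},$$

and (20) gives $\Delta u_{k+1}\le|\Delta u_k|/2$. Thus each late increase of $u$ is at most half of the decrease just before it. The only possible exception is an increase at the first late index, which is $O(\sigma^2)$ by (21). It follows that $u_{K+1}\le u_1+O(\sigma^2)\le3\sigma$.

Let $D^-$ and $D^+$ be the total decrease and increase of $u$ over the late steps. Then $D^+\le D^-/2+O(\sigma^2)$, and $D^--D^+\le3\sigma$ because $u_{K+1}>0$. Hence

$$\sum_{k\le K}|\Delta u_k|=O(\sigma).\tag{22}$$

Using (19) again, we obtain

$$v_{K+1}^2-v_1^2\le3\sum_{k\le K}v_k\Delta v_k\le18\sum_{k\le K}u_k^2|\Delta u_k|=O(\sigma^3),$$

so $v_{K+1}\le\sigma$. Finally, (21) and (22) give

$$\sum_{k\le K}(\eta_k^2+\zeta_k^2)\le O(\sigma^7)\sum_{k\le K}|\Delta u_k|+O(\sigma^7)\frac{v_{K+1}-v_1}{v_1}=O(\sigma).\tag{23}$$

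*Step 3: the next slope.* For $k\le K$ we have $y_k=(X_k\Delta u_k,\,Y_k\Delta v_k)$, where

$$X_k=\frac{u_k^2u_{k+1}^2}{5}\sum_{j=-2}^{2}\Big(\frac{u_{k+1}}{u_k}\Big)^j=u_k^2u_{k+1}^2\big(1+O(\eta_k^2)\big),$$

$$Y_k=\frac{v_kv_{k+1}}{3}\sum_{j=-1}^{1}\Big(\frac{v_{k+1}}{v_k}\Big)^j=v_kv_{k+1}\big(1+O(\zeta_k^2)\big).$$

Both numbers are positive, so $d_k^{\mathrm T}y_k\ne0$. Hence $d_{k+1}$ is a multiple of $(1,m_{k+1})$ with

$$m_{k+1}=-\frac{X_k}{Y_km_k}.$$

For $k=K$ we take this as the definition of $m_{K+1}$. The slopes alternate in sign, and

$$\log(Z_{k+1}/Z_k)=O(\eta_k^2+\zeta_k^2).\tag{24}$$

By (23), $Z_{K+1}=Z_1(1+O(\sigma))\in[3,6]$. Thus (18) holds for $K+1$.

*Step 4: the next direction is nonzero.* Suppose that $d_{K+1}=0$. Then $g_{K+1}$ is parallel to $(1,m_K)$, that is,

$$b_{K+1}+m_Ka_{K+1}=0.\tag{25}$$

So $K$ is odd. By (19), $1/2\le b_{K+1}=|m_K|a_{K+1}=O(\sigma^7/v_K)$, and hence $v_K=O(\sigma^7)$. Therefore all $k\le K$ are early, $u_k\ge\sigma/2$ for $k\le K+1$, and

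$$\eta_k/\zeta_k\le6v_k^2/u_k^3=O(\sigma)\qquad(k\le K).$$

Let $R_k=Z_ku_k^7/(5b_kv_k)$, so that $R_1=1$. Using (21), (24) and $\log(b_k/b_{k+1})=O(\sigma\zeta_k)$, we get

$$\log(R_{k+1}/R_k)=-\zeta_k(1+O(\sigma))<0\qquad(k\le K).$$

Thus $R_K\le1$. Since $K$ is odd, $R_K=|m_K|a_K/b_K$, and so $b_K+m_Ka_K\ge0$. Moreover, $X_K\ge(\sigma/2)^4$ while $Y_K=O(\sigma^{14})$. Consequently

$$b_{K+1}+m_Ka_{K+1}=b_K+m_Ka_K+(X_K-Y_K)\Delta v_K>0.$$

This contradicts (25) and completes the induction.

By (22), $u_k$ converges. The sequence $v_k$ increases and is bounded by $\sigma$, so it converges too. Finally, $\|g_k\|\ge b_k\ge1/2$ for all $k$. □

## 4. Final remarks

Strong convexity plays different roles in the three results of [11] that assume it. For the FR and DY methods it can be removed. For the HS method it can be weakened to (13), and no modulus violating (13) is sufficient. Among the methods (1)–(4) with fixed parameters and $\tau\le1$, HS is the only one that can fail under assumption 2.

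Theorem 5 covers, for example, $f(x)=\|Ax-b\|_p^p$ with $A$ of full column rank and $2<p<4$. This function is twice continuously differentiable and uniformly convex of order $p$, but it need not be strongly convex.

We have not shown that the region in theorem 4(a) is the largest possible for nonconvex functions, and we have not given rates of convergence. It would be interesting to find the exact region as a function of $\tau$.
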